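# CONCAVE MAJORANTS OF CONE-VALUED MODULI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Turinici's nonlinear vector maximal principle rests on increasing sub-additive maps from the half-line to a convex cone. We ask whether each such map is comparable with a concave one, as in Stechkin's scalar lemma. For positive operators on any Hilbert space this holds within a factor 6, with a complete Bernstein majorant; for quasi-concave maps, the best factor for such majorants is 4. Among closed, pointed, solid cones of finite dimension, it holds for the polyhedral and the Gromov hyperbolic ones, and Stechkin's factor 2 characterizes the simplicial ones. It fails for the cone over a half-disc. The cones over planar semialgebraic convex bodies are classified completely.

## 1. Introduction

Let $K\ne\{0\}$ be a closed pointed convex cone in a real Hausdorff locally convex space $Y$, and write $y_1\le y_2$ for $y_2-y_1\in K$. Call $\Lambda:\,]0,\infty[\,\to K$ a *modulus* when

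- (a01) $\Lambda$ is increasing;
- (a02) $\Lambda(s+t)\le\Lambda(s)+\Lambda(t)$ for all $s,t>0$.

We put $\Lambda(0)=0$. A strictly increasing modulus is called *normal*. Given a metric space $(X,d)$, each modulus defines a quasi-order on $X\times Y$:

- (a03) $(x_1,y_1)\succeq_\Lambda(x_2,y_2)$ iff $\Lambda(d(x_1,x_2))\le y_1-y_2$.

Maximal points for such orders were obtained by Goepfert, Tammer and Zălinescu [7] for linear $\Lambda$, and by Turinici [12] for normal $\Lambda$. The examples of normal maps in [12] are finite sums of the form

- (a04) $\Psi(t)=\sum_i k^i\psi_i(t)$, where $k^i\in K$ and the $\psi_i$ are scalar moduli.

Are there essentially different ones? To make this precise, call a pointwise convergent countable sum (a04) a *series*, and call two maps *equivalent* if each is bounded above by a constant multiple of the other. The question is whether every modulus is equivalent to a series. It is tied to the following lemma of Stechkin; see DeVore and Lorentz [6, Ch 2, Sect 6].

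**Theorem 1.** *For each scalar modulus $\psi$ there is a concave $\hat\psi$ with $\psi\le\hat\psi\le2\psi$.*

Indeed, one may take $\hat\psi(t)=\inf_s(1+t/s)\psi(s)$. For the cones considered below, a modulus is equivalent to a series exactly when it is equivalent to a concave map (Section 2). So let $S(K)\le\infty$ be the infimum of all $C$ such that

- (a05) each modulus $\Lambda$ admits a concave $\Omega:\,]0,\infty[\,\to K$ with $\Lambda\le\Omega\le C\Lambda$.

The infimum defining $\hat\psi$ is not available outside vector lattices, and we know of no earlier study of (a05) in that setting. The closest result is due to Aubrun, Lami, Palazuelos and Plávala [2]. They show that the minimal and maximal tensor products of two finite dimensional closed, pointed, solid cones agree only if one of them is simplicial. That theorem concerns exact decomposition into positive elementary tensors. When a constant factor is allowed, the picture is quite different.

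In Section 4 we prove that $S(K)\le6$ for the cone of positive operators, whatever the dimension. The instrument is a two-sided estimate for operator continued fractions (Section 3). Section 5 deals with closed, pointed, solid cones of finite dimension. There, $S(K)$ is shown to be finite for polyhedral and for Gromov hyperbolic cones, and its finiteness is characterized for cones over planar semialgebraic convex bodies. In particular, $S(K)=\infty$ for the cone over a half-disc, so essentially new normal maps exist already in $\mathbb R^3$. Finally, Section 6 identifies the finite dimensional cones for which the constant 2, or finite sums, suffice.

## 2. Chains and series

**(A)** Call $\Lambda:\,]0,\infty[\,\to K$ *quasi-concave* if $\Lambda(t)$ increases and $\Lambda(t)/t$ decreases. Concave maps are always taken to be $K$-valued and defined on $]0,\infty[$. Composing with positive continuous functionals, one sees that concave maps are quasi-concave and that quasi-concave maps are moduli.

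A *chain* is a $K$-valued map $R$, defined on a nonempty locally finite set of *nodes* in $]0,\infty[$, such that

- (b01) $R(s')-R(s)\in K$ and $R(s)/s-R(s')/s'\in K$ for consecutive nodes $s<s'$.

Every chain has a quasi-concave *extension*: interpolate affinely between nodes, and use $tR(s)/s$ beyond an extreme node $s$. Indeed, each piece has the form $a+tb$ with $a,b\in K$.

Conversely, if $q\ge2$ is an integer and $\tau>0$, every modulus restricts to a chain on $\tau q^{\mathbb Z}$. Moreover, for any two moduli,

$$\Lambda\le\Omega\le C\Lambda\ \text{ on } q^{\mathbb Z}\quad\Longrightarrow\quad \Lambda\le q\Omega\le q^2C\Lambda\ \text{ everywhere.}\tag{2.1}$$

The next condition holds in finite dimension, and for positive operators with the weak operator topology:

- (b02) order bounded monotone sequences converge.

**Proposition 1.** *Under (b02), each series is equivalent to a concave map, and each concave map is equivalent to a series.*

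*Proof.* If $\Psi$ is as in (a04), then $\sum k^i\hat\psi_i$ is concave and lies between $\Psi$ and $2\Psi$.

Conversely, a concave $\Omega$ is equivalent, by (2.1), to its piecewise affine interpolant at $2^{\mathbb Z}$. The slopes $c_j$ of the latter on $[2^j,2^{j+1}]$ decrease to some $c_\infty\in K$. Hence the interpolant equals the series

$$\Omega(0+)+tc_\infty+\sum_{j\in\mathbb Z}(c_{j-1}-c_j)\min(t,2^j).\qquad\square$$

**(B)** Assume for the rest of this section that

- (b03) $Y$ is finite dimensional, and the closed pointed cone $K$ has nonempty interior.

Order intervals are then compact. Call a chain *strict* if its values and the differences in (b01) lie in $\operatorname{int}K$. This property is preserved by the *rescalings* $R\mapsto\lambda R(\cdot/\sigma)$, where $\lambda,\sigma>0$.

**Lemma 1.** *Let $R^1,R^2,\dots$ be finite strict chains. There is a normal map, continuous on $[0,\infty[$, which extends a rescaling of each $R^i$; and the nodes of these rescalings tend to $0$ as $i\to\infty$.*

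*Proof.* Suppose the first $i$ chains have been placed, with least node $s'$ and value $y'$ there. Let $R^{i+1}$ have greatest node $s$ and value $y$ there. Choose $\lambda$ so small that $y'-\lambda y\in\operatorname{int}K$ and $\|\lambda y\|<1/i$. Then choose $\sigma$ so small that $\sigma s<\min(s',1/i)$ and $\lambda y/(\sigma s)-y'/s'\in\operatorname{int}K$. The union of all the rescaled chains is a strict chain, and its extension is as required. $\square$

**Proposition 2.** *Under (b03), the following are equivalent:*

**i)** *$S(K)<\infty$;*

**ii)** *each normal map continuous on $[0,\infty[$ is equivalent to a series on some interval $]0,\tau]$;*

**iii)** *for some $C$, each finite strict chain $R$ admits a concave $\Omega$ with $R\le\Omega\le CR$ at the nodes.*

*Proof.* By Proposition 1, i) implies ii).

If iii) fails, choose $R^i$ violating it for $C=i$, and apply Lemma 1. The resulting map is not equivalent to a concave one on any $]0,\tau]$. By Proposition 1, ii) fails.

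Assume iii). Let $\Lambda$ be a modulus and $w\in\operatorname{int}K$. The map $\Lambda(t)+\sqrt t\,w/N$ is a strict chain on $\{2^j;|j|\le N\}$; let $\Omega_N$ be given by iii). Since $\Omega_N(t)\le\max(1,t)\Omega_N(1)$, the sequence $(\Omega_N)$ has a pointwise cluster point $\Omega$. This map is concave, and $\Lambda\le\Omega\le C\Lambda$ on $2^{\mathbb Z}$. By (2.1), $S(K)\le4C$. $\square$

## 3. Operator continued fractions

In this section and the next, assume that

- (c01) $Y$ is a weakly closed real space of bounded self-adjoint operators on a complex Hilbert space, containing $I$ and the square of each of its elements; and $K$ consists of the positive operators in $Y$.

This covers the positive cones of von Neumann algebras; the real, complex and quaternionic positive semidefinite cones; and, via anticommuting symmetries, the Lorentz cones. By functional calculus, $Y$ contains the inverses of its invertible elements. We write $A[\xi]=\langle A\xi,\xi\rangle$.

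A *complete Bernstein function* is a nonnegative function on $]0,\infty[$ with a holomorphic extension to $\mathbb C\setminus\,]-\infty,0]$ whose imaginary part is nonnegative on the upper half-plane. These are the nonnegative operator monotone functions. They are concave and form a convex cone closed under pointwise limits. If $f\not\equiv0$ is one of them, so is $t/f(t)$. See Schilling, Song and Vondraček [11, Chs 6, 7]. Call a $K$-valued map $\Omega$ *complete Bernstein* if every function $t\mapsto\Omega(t)[\xi]$ is so. Such a map is concave.

Take a chain of invertible operators $R_1,\dots,R_N$ at nodes $s_1<\dots<s_N$. Since inversion reverses order, the operators $G_j=s_jR_j^{-1}$ also form a chain. Put

$$s_0=0,\qquad R_0=G_0=0,\qquad P_j=R_j-R_{j-1},\qquad Q_j=G_j-G_{j-1},$$

and define

- (c02) $Z_N(t)=tI$, and $Z_{j-1}(t)=P_j+\big(Z_j(t)^{-1}+Q_j/t\big)^{-1}$ for $1\le j\le N$.

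**Proposition 3.** *The map $Z_0$ is complete Bernstein, and*

$$\frac{t}{t+s_n}R_n\le Z_0(t)\le\Big(1+\frac t{s_n}\Big)R_n\qquad(t>0,\ 1\le n\le N).\tag{3.1}$$

For scalars, (c02) is the Stieltjes continued fraction of a string, and bounds of this kind go back to Kac; see [8] and [10]. The matrix operations in (c02), and the variational inequality (3.5) below, come from Anderson and Duffin [1]. The new point is the following lemma. It is obvious for commuting operators, but in general $0\le A\le I$ and $P\ge0$ do not imply $APA\le P$. The proof uses instead that each product $R_jG_j$ is scalar.

**Lemma 2.** *Suppose $s_n=1$ and $R_n=I$. Then, for each vector $\xi$,*

$$\sum_{j=1}^nP_j[(I-G_{j-1})\xi]\le\|\xi\|^2,\qquad \sum_{j=1}^nQ_j[(I-R_j)\xi]\le\|\xi\|^2.\tag{3.2}$$

*Proof* **(Lemma 2).** For $1\le j\le n$, consider the nonnegative function

$$F_j(\eta)=(I-R_j)[\eta]+(R_j/s_j-I)[\xi-\eta],$$

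and put $\phi_j=\inf F_j$. Thus $F_n=0$. For $1\le j<n$, completing the square gives

$$F_j(\eta)=\phi_j+M_j[\eta-\eta_j],\qquad M_j=\frac{1-s_j}{s_j}R_j,\qquad\eta_j=\frac{(I-G_j)\xi}{1-s_j}.\tag{3.3}$$

Put also $\eta_0=\xi$ and $\phi_0=\|\xi\|^2$. Then

$$\phi_{j-1}\ge F_j(\eta_{j-1})+P_j[\eta_{j-1}]\qquad(1\le j\le n).\tag{3.4}$$

For $j=1$ this is an equality. For $j\ge2$ it follows from $F_{j-1}(\eta)\ge F_j(\eta)+P_j[\eta]$, which holds by (b01). Consequently,

$$P_j[(I-G_{j-1})\xi]\le P_j[\eta_{j-1}]\le\phi_{j-1}-\phi_j.$$

Summation gives the first half of (3.2).

Now let $1\le j<n$. Using the convexity of $P_j[\cdot]$, then $P_j\le R_j$, and then (3.3) and (3.4), we get

$$\begin{aligned}
P_j[\eta_j]&\le\frac{P_j[\eta_{j-1}]}{1-s_j}+\frac{P_j[\eta_j-\eta_{j-1}]}{s_j}\\
&\le\frac{P_j[\eta_{j-1}]+M_j[\eta_j-\eta_{j-1}]}{1-s_j}\le\frac{\phi_{j-1}-\phi_j}{1-s_j}.
\end{aligned}$$

Hence $P_j[(I-G_j)\xi]\le\phi_{j-1}-\phi_j$. This also holds for $j=n$, since $G_n=I$. So $\sum_{j\le n}P_j[(I-G_j)\xi]\le\|\xi\|^2$. Applied to the chain $(G_j)$ in place of $(R_j)$, this is the second half of (3.2). $\square$

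*Proof* **(Proposition 3).** For $t>0$, each $Z_j(t)$ is an invertible element of $K$. If an operator $A$ has positive invertible imaginary part, then $A$ is invertible and $-A^{-1}$ has the same property. By induction, $Z_j(t)$ is defined and has this property when $\operatorname{Im}t>0$. The lower half-plane is symmetric. Hence $Z_0$ is complete Bernstein.

Fix $t>0$ and $n$. Divide $t$ and all nodes by $s_n$, and multiply all $R_j$ and $Z_j=Z_j(t)$ on both sides by $R_n^{-1/2}$. This preserves the recurrence in (c02), and the value of $Z_N$ will play no role. So we may assume $s_n=1$ and $R_n=G_n=I$.

For positive operators $A,B$ with $A$ invertible,

$$(A^{-1}+B)^{-1}[\eta+B\zeta]\le A[\eta]+B[\zeta].\tag{3.5}$$

Indeed, the left side is the supremum over $\omega$ of

$$\big(2\operatorname{Re}\langle\eta,\omega\rangle-A^{-1}[\omega]\big)+\big(2\operatorname{Re}\langle B\zeta,\omega\rangle-B[\omega]\big).$$

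Put $\alpha_j=(I-G_j)\xi$ and $\beta_j=(I-R_j)\xi$. Apply (3.5) first with $(A,B,\zeta)=(Z_j,Q_j/t,t\xi)$, and then with $(A,B,\zeta)=(Z_j^{-1}+Q_j/t,P_j,\xi)$. This yields

$$Z_{j-1}[\alpha_{j-1}]\le Z_j[\alpha_j]+P_j[\alpha_{j-1}]+tQ_j[\xi],$$

$$Z_{j-1}^{-1}[\beta_{j-1}]\le Z_j^{-1}[\beta_j]+Q_j[\beta_j]/t+P_j[\xi].$$

Sum over $1\le j\le n$, noting that $\alpha_0=\beta_0=\xi$ and $\alpha_n=\beta_n=0$. By Lemma 2, $Z_0\le(1+t)I$ and $Z_0^{-1}\le(1+1/t)I$. This is (3.1). $\square$

## 4. Main result (operator case)

It is classical in interpolation theory that scalar quasi-concave functions are equivalent to complete Bernstein ones; cf. Bergh and Löfström [5, Sect 5.4]. We show that this remains true for operators, with no loss in the optimal constant.

**Theorem 2.** *Let (c01) hold.*

**i)** *Each quasi-concave $\Lambda$ admits a complete Bernstein $\Omega$ with $\Lambda\le\Omega\le4\Lambda$.*

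**ii)** *Each modulus $\Lambda$ admits a complete Bernstein $\Omega$ with $\Lambda\le\Omega\le6\Lambda$. In particular, $S(K)\le6$.*

**iii)** *The constant 4 in i) cannot be lowered, even for $Y=\mathbb R$.*

*Proof.* Let $E\subseteq\,]0,\infty[$ be a nonempty set such that $\Lambda$ is a chain on each nonempty finite $F\subseteq E$. Apply Proposition 3 to $\Lambda+\varepsilon I$ on $F$. By (3.1), the resulting maps are eventually bounded at each $t$, as $F\uparrow E$ and $\varepsilon\downarrow0$. By weak operator compactness and Tychonoff's theorem, they have a pointwise cluster point $Z_E$. It is $K$-valued and complete Bernstein, and

$$\frac t{t+s}\Lambda(s)\le Z_E(t)\le\Big(1+\frac ts\Big)\Lambda(s)\qquad(t>0,\ s\in E).\tag{4.1}$$

**i)** Take $E=\,]0,\infty[$ and $\Omega=2Z_E$, and put $s=t$ in (4.1).

**ii)** Take $E_i=2^{i/m}2^{\mathbb Z}$ for $0\le i<m$. Given $t$, choose $s\in E_i$ with $u_i:=t/s\in[1,2[$. Using (4.1) at $2s$ and at $s$, together with (a01), we obtain

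$$\frac{u_i}{u_i+2}\Lambda(t)\le Z_{E_i}(t)\le(1+u_i)\Lambda(t).$$

Each interval $[k/m,(k+1)/m[$, $0\le k<m$, contains exactly one of the numbers $\log_2u_i$. So, as $m\to\infty$, the means over $i$ of the two coefficients tend, uniformly in $t$, to

$$\int_0^1\frac{2^x\,dx}{2^x+2}=\frac{\ln(4/3)}{\ln2}\qquad\text{and}\qquad\int_0^1(1+2^x)\,dx=\frac{1+\ln2}{\ln2}.$$

The second number is less than $5.9$ times the first. For large $m$, a multiple of $\sum_iZ_{E_i}$ is therefore as required.

**iii)** Fix $L>1$ and put $\theta=L/(L+1)$. Let $\Lambda$ extend a positive scalar chain on $L^{\mathbb Z}$ for which $\Lambda(L^{j+1})/\Lambda(L^j)$ equals $1$ when $j\equiv0,1$, and equals $L$ when $j\equiv2,3\pmod4$. Suppose $\Lambda\le\Omega\le C\Lambda$ with $\Omega$ complete Bernstein, and put $\rho_j=\Omega(L^j)/\Lambda(L^j)\in[1,C]$.

Every concave $f$ satisfies $f(t)\ge\theta\,(f(t/L)+f(Lt)/L)$. At $t=L^j$, apply this to $\Omega$ when $j\equiv2$, and to $t/\Omega(t)$ when $j\equiv0$. We get

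$$C\ge\theta(\rho_{j-1}+\rho_{j+1})\qquad(j\equiv2),$$

$$1\ge\theta\Big(\frac1{\rho_{j-1}}+\frac1{\rho_{j+1}}\Big)\ge\frac{4\theta}{\rho_{j-1}+\rho_{j+1}}\qquad(j\equiv0).$$

Average the bounded numbers $\rho_j$ over the odd $j$ in a long interval, pairing them in these two ways. In the limit, $C\ge4\theta^2$. Now let $L\to\infty$. $\square$

## 5. A completion (finite dimensional case)

Throughout this section, (b03) is in force. For $k\in K\setminus\{0\}$ and $y\in K$, let

$$\gamma_k(y)=\max\{s\ge0;\ sk\le y\}$$

be the linear gauge function (cf. [12, Sect 3]). Given $k^1,\dots,k^m\in K\setminus\{0\}$, with $m=0$ allowed, put

$$\Pi(y)=\sum_i\gamma_{k^i}(y)k^i.$$

The map $\Pi$ is increasing, positively homogeneous and super-additive, and $\Pi(y)\le my$. Moreover, $y\le\Pi(y)$ on the cone generated by the $k^i$.

**(A)** Inversion will be replaced by a weak form of the Riesz decomposition property, which resembles the modular law for lattices:

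- (e01) there are $C\ge1$ and $k^1,\dots,k^m$ such that, whenever $u,x,y\in K$ and $u\le x+y$, some $v\in K$ satisfies
$$v\le y,\qquad v\le u+x,\qquad u\le C\big(x+v+\Pi(u+x)\big).$$

**Proposition 4.** *Condition (e01) implies $S(K)<\infty$.*

*Proof.* Fix an integer $q\ge8C^2$. Below, $c$ denotes constants depending only on $C,m,q$. For a modulus $\Lambda$, put

$$L_n=\Lambda(q^n),\qquad a_n=L_n-L_{n-1},\qquad b_n=L_n-L_{n+1}/q.$$

These lie in $K$. With $A=\lim_{n\to-\infty}L_n$ and $B=\lim_{n\to\infty}q^{-n}L_n$, we have

$$L_n=A+\sum_{j\le n}a_j=q^nB+\sum_{j\ge n}q^{n-j}b_j.\tag{5.1}$$

Observe that

$$b_{j+1}/2\le(1-1/q)L_{j+1}=b_j+a_{j+1},\qquad a_j/2\le(1-1/q)L_j=a_{j+1}/q+b_j.$$

Apply (e01) to $(u,x,y)=(b_{j+1}/2,b_j,a_{j+1})$ and to $(a_j/2,a_{j+1}/q,b_j)$. Let $\mu_j$ be the sum of the two resulting vectors $v$. Then

$$\mu_j\le2(a_j+a_{j+1}),\qquad\mu_j\le2(b_j+b_{j+1}),\tag{5.2}$$

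$$b_{j+1}\le2C\big(b_j+\mu_j+\Pi(b_j+b_{j+1})\big),\tag{5.3}$$

$$a_j\le2C\big(a_{j+1}/q+\mu_j+\Pi(a_j+a_{j+1})\big).\tag{5.4}$$

For each $i$, the numbers $\gamma_{k^i}(L_n)$ form a scalar chain on $q^{\mathbb Z}$; let $\psi_i$ be its extension. Define

$$\Omega(t)=A+tB+\sum_{j\in\mathbb Z}\mu_j\min(1,t/q^j)+\sum_ik^i\hat\psi_i(t),\qquad W_n=\Omega(q^n).$$

By (5.1), (5.2) and Theorem 1, the sum converges and $\Pi(L_n)\le W_n\le cL_n$. Clearly, $\Omega$ is concave.

Sum (5.3) over $j\ge n$ with weights $q^{n-j}$, and sum (5.4) over $j\le n$. In both cases, the terms $\mu_j$ add up to at most $W_n$. By super-additivity, the terms with $\Pi$ add up to at most $\Pi(L_n+L_{n+1})\le(1+q)W_n$. Since also $A\le W_n$ and $q^nB\le W_n$, (5.1) gives

$$L_{n+1}\le2CL_n+cW_n,\qquad L_n\le(2C/q)L_{n+1}+cW_n.$$

Hence $L_n\le(4C^2/q)L_n+cW_n$, and so $L_n\le cW_n$. An application of (2.1) ends the proof. $\square$

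To verify (e01) we use limits of cones, in the Painlevé–Kuratowski sense. If $K_i\to K'$ and all these cones satisfy (b03), two standard facts hold.

- Each compact subset of $\operatorname{int}K'$ lies in $\operatorname{int}K_i$ for large $i$.
- If $x_i\in K_i$, $y_i-x_i\in K_i$ and $(y_i)$ is bounded, then $(x_i)$ is bounded. Otherwise a limit direction of $(x_i)$ would lie in $K'\cap(-K')$.

Call $K'$ *strictly convex* if the sum of any two linearly independent elements of $K'$ is an interior point.

**Lemma 3.** *Condition (e01) holds provided that, for some $k^1,\dots,k^m$, each sequence $(z_i)$ in $\operatorname{int}K$ has a subsequence satisfying one of the following:*

- (e02) *$z_i\le c\,\Pi(z_i)$, with $c$ independent of $i$;*
- (e03) *there are $g_i\in GL(Y)$ with $g_iK\to K'$ and $g_iz_i\to z'\in\operatorname{int}K'$, where $K'$ satisfies (b03) and is strictly convex.*

*Proof.* It suffices to find $C$ that works for all $u\in\operatorname{int}K$. Indeed, the general case follows on replacing $u,y$ by $u+\varepsilon w,\ y+\varepsilon w$, with $w\in\operatorname{int}K$, and letting $\varepsilon\downarrow0$. Here the vectors $v$ stay bounded, and $\gamma_k(z+\varepsilon w)\downarrow\gamma_k(z)$ since $K$ is closed.

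Suppose then that the requirement fails, with $C=i$, for a triple $(u_i,x_i,y_i)$ with $u_i\in\operatorname{int}K$. Put $z_i=u_i+x_i$ and pass to a subsequence as in the hypothesis. Under (e02), $v=0$ would work for large $i$. So (e03) holds. Transport all vectors, and the order, by $g_i$, keeping the notation.

Let $\lambda_i$ be the largest $\lambda\le1$ with $\lambda y_i\le z_i$, and put $v_i=\lambda_iy_i$. If $\lambda_i=1$, then $v=y_i$ would work. So $z_i-v_i$ is a boundary point of $g_iK$.

If $y_i\ge z_i/4$, then $v=z_i/4$ would work for $i\ge4$. So there is a positive functional $f_i$ with $f_i(z_i)=1$ and $f_i(v_i)\le f_i(y_i)\le1/4$. From $z_i\le2x_i+y_i$ we get $f_i(x_i)\ge3/8$.

The sequences $(x_i),(v_i),(f_i)$ are bounded; pass to limits $x,v,f$. In the order of $K'$,

$$0\le x\le z',\qquad0\le v\le z',\qquad z'-v\notin\operatorname{int}K',\qquad f(v)\le\tfrac14,\qquad f(x)\ge\tfrac38.$$

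In particular, $x$ and $v$ are nonzero. If $x=\rho v$, then $\rho\ge3/2$, whence $v\le\frac23z'$ and $z'-v$ is interior, which is false. So $x,v$ are independent, and $x+v\in\operatorname{int}K'$. Therefore $u_i\le z_i\le c(x_i+v_i)$ for some $c$ and all large $i$. Thus $v_i$ works, a contradiction. $\square$

Call $K$ *Gromov hyperbolic* if Hilbert's metric on the relative interior of a compact base of $K$ is so. This holds, for example, when the base has a $C^2$ boundary of positive curvature (Karlsson and Noskov [9]).

**Theorem 3.** *Under (b03), if $K$ is polyhedral or Gromov hyperbolic, then $S(K)<\infty$.*

*Proof.* In the first case, let the $k^i$ generate $K$; then (e02) holds with $c=1$.

In the second case, take $m=0$. By Benzécri's compactness theorem [4], each sequence $(z_i)$ in $\operatorname{int}K$ has a subsequence with $g_iK\to K'$ and $g_iz_i\to z'\in\operatorname{int}K'$, for some $g_i\in GL(Y)$ and some $K'$ satisfying (b03). By a theorem of Benoist [3], every such limit $K'$ of a Gromov hyperbolic cone is strictly convex. So (e03) holds. In both cases, Lemma 3 and Proposition 4 apply. $\square$

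**(B)** The obstruction comes from the cones

$$K_\alpha=\{(x,y,z)\in\mathbb R_+^3;\ x\le y^\alpha z^{1-\alpha}\},\qquad0<\alpha<1.$$

**Proposition 5.** *If $g_iK\to K_\alpha$ for some $g_i\in GL(\mathbb R^3)$, then $S(K)=\infty$. In particular, $S(K_\alpha)=\infty$.*

*Proof.* Suppose $S(K)<C<\infty$. For $0<\varepsilon<1/2$, put

$$\beta=\alpha\varepsilon+(1-\alpha)(1-\varepsilon),\qquad\delta=\tfrac12\varepsilon^{\max(\alpha,1-\alpha)},\qquad\Lambda(t)=(\delta t^\beta,t^\varepsilon,t^{1-\varepsilon}).$$

We have $\delta\beta<\varepsilon^\alpha(1-\varepsilon)^{1-\alpha}$ and $\delta(1-\beta)<(1-\varepsilon)^\alpha\varepsilon^{1-\alpha}$. Hence both $t\Lambda'(t)$ and $\Lambda(t)-t\Lambda'(t)$ lie in $\operatorname{int}K_\alpha$. So, for each $N$, the restriction of $\Lambda$ to $\{2^j;|j|\le N\}$ is a strict chain for $K_\alpha$, and therefore also for $g_iK$ when $i$ is large.

Apply (a05), for $g_iK$, to the extensions of these chains. A diagonal passage to the limit gives vectors $W_j$, $j\in\mathbb Z$, such that, in the order of $K_\alpha$,

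$$\Lambda(2^j)\le W_j\le C\Lambda(2^j),\qquad3W_j-2W_{j-1}-W_{j+1}\ge0.$$

The last relation expresses concavity at $2^j$.

The matrix $U=\operatorname{diag}(2^\beta,2^\varepsilon,2^{1-\varepsilon})$ maps $K_\alpha$ onto itself, and $\Lambda(2^j)=U^j\Lambda(1)$. So the vectors $U^{-j}W_j$ are bounded. Any limit point $W$ of the means $N^{-1}\sum_{j=1}^NU^{-j}W_j$ satisfies

$$\Lambda(1)\le W\le C\Lambda(1),\qquad(3I-2U^{-1}-U)W\in K_\alpha.$$

The last matrix is $\operatorname{diag}(\kappa(\beta),\kappa(\varepsilon),\kappa(\varepsilon))$, where $\kappa(\lambda)=(2^\lambda-1)(2^{1-\lambda}-1)$. The first coordinate of $W$ is at least $\delta$, and the other two are at most $C$. Hence

$$\kappa(\beta)\,\delta\le C\kappa(\varepsilon).$$

But, as $\varepsilon\to0$, we have $\kappa(\beta)\to\kappa(1-\alpha)>0$ and $\kappa(\varepsilon)=O(\varepsilon)=o(\delta)$. This is a contradiction. $\square$

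**(C)** For a nonempty closed convex $D\subseteq\mathbb R^2$, let $K(D)$ be the closed cone generated by $D\times\{1\}$. If $D_i\to D'\ne\emptyset$, then $K(D_i)\to K(D')$, because limit directions of unbounded sequences $d_i\in D_i$ are recession directions of $D'$.

Now let $D$ be a compact convex semialgebraic set with nonempty interior. Two arcs of $\partial D$ issue from each boundary point $a$. Call $a$ a *corner* if their half-tangents are not opposite. Near $a$, each arc is either *straight* (a segment) or *curved*. By Puiseux expansion, a curved arc is the graph, over its half-tangent, of a function $h$ with

$$h(x)\sim cx^p,\qquad h''(x)\sim cp(p-1)x^{p-2}\qquad(x\downarrow0),\tag{5.5}$$

where $c>0$ and $p>1$. Call $p$ the *order* of the arc at $a$.

**Theorem 4.** *For such a set $D$, one has $S(K(D))<\infty$ if and only if both of the following hold:*

- (e04) *at each corner, both arcs are straight;*
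- (e05) *whenever both arcs at a point are curved, they have the same order.*

*Proof. Necessity.* Suppose one of the conditions fails at $a$. If $a$ is a corner, select a curved arc; otherwise select the arc of higher order. Let $p$ be its order. Take affine coordinates with origin $a$, the positive $x$-axis along the half-tangent of this arc, and the positive $y$-axis entering $\operatorname{int}D$. After scaling, $D$ is given near $a$ by $y\ge h(x)$, where

$$h(x)\sim x^p\quad(x\downarrow0),\qquad h(x)/|x|^p\to\infty\quad(x\uparrow0).$$

As $r\downarrow0$, the images of $D$ under $(x,y)\mapsto(x/r,y/r^p)$ converge to $D'=\{x\ge0,\ y\ge x^p\}$. Since $K(D')=K_{1/p}$, Proposition 5 applies.

*Sufficiency.* There is a finite set $\Sigma\subset\partial D$ outside which $\partial D$ is locally either a segment or a $C^2$ curve of positive curvature. Enlarge $\Sigma$ so that $D_0=\operatorname{conv}\Sigma$ has nonempty interior. Note that $D_0$ contains every segment of $\partial D$. Let the $k^i$ be the points of $\Sigma\times\{1\}$.

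We check the hypothesis of Lemma 3, passing to subsequences freely. By homogeneity, let $z_i=(d_i,1)$, with $d_i\in\operatorname{int}D$ and $d_i\to a$. Observe that (e02) holds as soon as

$$c^{-1}z_i'\le z_i\le cz_i'\quad\text{for some }z_i'\in K(D_0)\text{ and a fixed }c;\tag{5.6}$$

for then $z_i\le c\,\Pi(z_i')\le c^2\Pi(z_i)$. This settles the case $a\in\operatorname{int}D$, and the case where $d_i\in D_0$ infinitely often. The latter occurs if both arcs at $a$ are straight, since $D_0$ is then a neighbourhood of $a$ in $D$.

So, by (e04), we may assume that $a$ is a boundary point, not a corner, with at least one curved arc. Take $a$ as origin, the tangent as $x$-axis, and the positive $y$-axis through an interior point of $D_0$. Near $a$, the set $D$ is given by $y\ge h(x)$. By (e05), the curved arcs have a common order $p$. Write $d_i=(x_i,y_i)$, and assume $h(x_i)/y_i\to\rho\in[0,1]$.

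*Case $\rho=1$.* Then $x_i$ lies on a curved side, and $\delta_i:=y_i-h(x_i)=o(|x_i|^p)$. By (5.5), $r_i:=(\delta_i/h''(x_i))^{1/2}=o(|x_i|)$. The affine maps

$$(x,y)\mapsto\Big(\frac{x-x_i}{r_i},\ \frac{y-h(x_i)-h'(x_i)(x-x_i)}{\delta_i}\Big)$$

send $d_i$ to $(0,1)$. By (5.5) and Taylor's formula, they send $D$ to sets converging to $\{y\ge x^2/2\}$. The cone over this set is a Lorentz cone, so (e03) holds.

*Case $\rho<1$.* The maps $(x,y)\mapsto(x/y_i^{1/p},\,y/y_i)$ send $D$ to sets converging to

$$D'=\{y\ge c_+\max(x,0)^p+c_-\max(-x,0)^p\},$$

where $c_\pm$ is positive on a curved side and zero on a straight side.

If both sides are curved, the images of $d_i$ converge to an interior point of $D'$. Moreover, $K(D')$ is strictly convex, since $D'$ has no boundary segment and only one recession direction. So (e03) holds.

Suppose finally that one side, say $x<0$, is straight. Then $D_0$ contains the part of the quadrant $\{x\le0,\ y\ge0\}$ near $a$, so we may assume $x_i>0$. The images of $d_i$, and those of $d_i'=(0,y_i)\in D_0$, converge to interior points of $D'$. This gives (5.6) with $z_i'=(d_i',1)$.

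Lemma 3 and Proposition 4 complete the proof. $\square$

For example, the cones over a disc and over a stadium have finite $S$, while those over a half-disc and over a lens do not. By Proposition 2, each of the latter carries a continuous normal map which is not equivalent to a series on any interval $]0,\tau]$.

Finiteness of $S$ is also not preserved by duality. The $2\times2$ positive semidefinite matrices with nonnegative entries form the cone $K_{1/2}$, so $S=\infty$ for it. Its dual, the copositive cone, has as base the convex hull of an ellipse and an exterior point; so $S<\infty$ for the dual.

## 6. Further aspects

We first determine when Stechkin's constant, or the finite sums of [12], are enough.

**Theorem 5.** *Let (b03) hold.*

**i)** *$S(K)\ge2$, with equality if and only if $K$ is simplicial (generated by a basis).*

**ii)** *Every normal map is equivalent to a finite sum (a04) if and only if $K$ is polyhedral.*

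*Proof.* **i)** Let $w\ne0$ and $0\le e_i\le w$, and put $y_i=w+e_i$ for $i=1,2$. Given $L>2$, define

$$\Lambda(t)=\max(t,1/L)\,y_1\quad(t\le\tfrac12),\qquad\Lambda(1)=w,\qquad\Lambda(t)=\max(1,t/L)\,y_2\quad(t\ge2),$$

and interpolate affinely in between. This map is quasi-concave.

Let $\Omega$ be concave, with $\Lambda\le\Omega\le C\Lambda$. Since $\Omega(t)\ge ty_2/L$ for large $t$, every chord of $\Omega$ has slope at least $y_2/L$. Using the chord over $[2,L]$, we get $\Omega(1)\le\Omega(2)\le(C-1+2/L)y_2$. The same argument applies to the concave map $t\Omega(1/t)$, with $y_1$ in place of $y_2$. Together with concavity at the points $\frac12,1,2$, this gives

$$w\le\Omega(1)\le(C-1+2/L)\,y_i\quad(i=1,2),\qquad\Omega(1)\ge(y_1+y_2)/3.\tag{6.1}$$

Taking $e_1=e_2=0$ and $L\to\infty$ shows $S(K)\ge2$. For simplicial $K$, equality follows by applying Theorem 1 to each coordinate.

Conversely, suppose $S(K)=2$, and let $e_1,e_2\le w$ lie on distinct extreme rays. Letting $C\downarrow2$ and $L\to\infty$ in (6.1), we find $\omega$ with

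$$0\le\omega-w\le e_i\quad(i=1,2),\qquad3\omega\ge2w+e_1+e_2.$$

By extremality, $\omega=w$. Hence $e_1+e_2\le w$.

More generally, if $e_1,\dots,e_r\le w$ lie on distinct extreme rays, then $\sum e_i\le w$. This follows by induction, since $e_i\le w-e_1$ for $i\ge2$. A linear dependence among generators of distinct extreme rays would give

$$0\ne w=\sum_{i\in J}e_i=\sum_{i\in J'}e_i$$

with $J,J'$ disjoint. Then $2w\le w$, which is impossible. So $K$ is simplicial.

**ii)** Suppose $k^1,\dots,k^m$ generate $K$. Let $\psi_i$ extend the scalar chain $\gamma_{k^i}\circ\Lambda$ on $2^{\mathbb Z}$. Then $\Lambda\le\sum k^i\psi_i\le m\Lambda$ on $2^{\mathbb Z}$, and (2.1) applies.

Conversely, apply Lemma 1 to one-node chains whose values are dense in $\operatorname{int}K$. Suppose the resulting map satisfies $\Lambda\le\Psi\le C\Lambda$, with $\Psi$ a finite sum (a04). Let $K_0$ be the closed cone generated by its vectors $k^i$. Each extreme vector $e$ of $K$ is a limit of positive multiples of values of $\Lambda$. By compactness, $e\le k\le Ce$ for some $k\in K_0$. By extremality, $k$ is a positive multiple of $e$. Hence $K=K_0$. $\square$

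These results translate directly to the orders (a03). The inequalities $\Lambda\le\Psi\le C\Lambda$ give

$$(\succeq_{C\Lambda})\subseteq(\succeq_\Psi)\subseteq(\succeq_\Lambda)$$

over every metric space. Conversely, these inclusions over $X=\mathbb R$ give back the inequalities. So, for the cones of Theorems 2 and 3, the nonlinear orders of [12] are, up to a constant factor, the orders generated by series. Already for $2\times2$ positive semidefinite matrices, infinitely many terms are needed. For the cone over a half-disc, even series do not suffice.

Two questions remain open. For positive semidefinite matrices of size at least 2, we have shown that $2<S(K)\le6$, but we do not know the exact value. Nor do we know whether (e01) is necessary for $S(K)<\infty$ in general; the proof of Theorem 4 shows that it is so for cones over planar semialgebraic convex bodies.
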